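# Robust Cross-Validation on Riemannian Manifolds: an Oracle Inequality with a Nearly Parametric Remainder

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study leave-one-out robust cross-validation for kernel and $k$-nearest neighbor $M$-estimators with regressors on a Riemannian manifold. Among polynomially many candidates, the selected estimator has excess risk at most $1+\delta$ times that of the best one, plus a remainder of order $(\delta^{-1}+N)/n$ up to logarithms, where $N$ observations may have been replaced by an adversary. We assume a regression function with a known bound, a monotone Lipschitz score, nondegenerate noise and a Lipschitz validation loss with quadratic excess risk. No smoothness of the regression function and no moments are needed. With a nonrandom scale, kernel weights are covered for every compactly supported design, and uniform nearest neighbor weights for every such design without distance ties. With the local MAD as scale, both families are covered for regular designs and errors. The proof rests on a concentration inequality for leave-one-out sums that does not require uniform stability.

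*AMS Subject Classification:* Primary 62G35, Secondary 62G08, 60E15.

*Key words and phrases:* Cross-validation, Robust Estimation, Oracle Inequality, Kernel Weights, $k$-nearest neighbor weights, Riemannian Manifolds.

## 1 Introduction

The accuracy of a local regression estimator depends on its smoothing parameter, which in practice is often chosen by leave-one-out cross-validation. When the responses contain outliers, both the fit and the criterion need protection. Local $M$-estimators protect the fit, see Boente and Fraiman (1989). Wang and Scott (1994) and Leung (2005) protect the criterion by replacing the squared residuals with a loss that grows more slowly.

Henry and Rodriguez (2009) combined local $M$-estimation with the weights of Pelletier (2006) to handle regressors on a Riemannian manifold. Their consistency and normality results concern deterministic smoothing parameters. They also proposed a robust cross-validation rule, tested it by simulation and left its theory open. Their concern was that a few outliers with nearby regressors can ruin a fit with a small bandwidth.

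The existing theory of leave-one-out selection is incomplete even for linear smoothers on $\mathbb R^d$. Härdle and Marron (1985) proved asymptotic optimality under smoothness and moment conditions, and Li (1987) proved it for the error at fixed design points. Leung (2005) treats robust criteria for smooth homoscedastic models on the line. For general designs, the bounds of Györfi *et al.* (2002, Chapter 8) and Azadkia (2019) have remainders of order $\sqrt{\log n/n}$. This exceeds the usual risk $n^{-4/(d+4)}$ for $d\le4$, hence on the circle, the sphere and the cylinder. Sample splitting has a smaller remainder (Györfi *et al.*, Chapter 7), but it compares estimators fitted on part of the data. Chichignoud and Lederer (2014) obtain adaptive pointwise rates for $M$-estimators by Lepski's method.

Under the assumptions of Section 3, we prove that robust leave-one-out cross-validation satisfies, with high probability,

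$$\text{risk of the selected fit}\le(1+\delta)\,(\text{smallest risk on the clean sample})+\frac{(\log n)^{c_*}}{n}\Big(\frac1\delta+N\Big).$$

Here risk means excess validation risk, $c_*$ is an absolute constant and $N$ is the number of arbitrary outliers, which may be clustered. The order $N/n$ cannot be improved. For $N=0$ we deduce asymptotic optimality for the estimators of Henry and Rodriguez, truncated and with a monotone score. To our knowledge, the inequality is new even for least squares cross-validation of the Nadaraya–Watson estimator with an arbitrary design, bounded responses and conditional variance bounded below.

The difficulty is that each observation enters the criterion both as a test point and as a training point. Feldman and Vondrák (2019) and Bousquet *et al.* (2020) control such sums by the largest influence that one observation can have on another. For local estimators this gives a bound at least as large as the variance of the estimator. We replace the largest influence by the root mean square of the realized influences. The resulting inequality is a counterpart of Meyer's (1984) inequality for the Gaussian divergence, and is closely related to the estimates of Lust-Piquard (1998) on the discrete cube. Our proof randomizes the dyadic decomposition of Bousquet *et al.*

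Section 2 defines the estimators and the selector. Section 3 contains the concentration and oracle inequalities, and Section 4 derives asymptotic optimality. Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 Robust estimates and robust cross-validation

### 2.1 Preliminaries

Let $(M,g)$ be a complete connected Riemannian manifold of dimension $d$, with distance $d_g$ and closed balls $\bar B(p,t)$. Let $Z_i=(\mathbf x_i,y_i)$, $1\le i\le n$, be independent copies of $(\mathbf x,y)\in M\times\mathbb R$. The law $\mu$ of $\mathbf x$ is concentrated on a closed set $M_0$. We write $S$ for the sample and $S_{-i}$ for the sample without $Z_i$. Constants $A,B>1$ are fixed throughout.

The weights will contain a measurable factor $a:M_0\times M_0\to[1/A,A]$. For compact $M$, let $h_0$ be half the injectivity radius. Pelletier's correction is then $a(p,q)=1/\theta_q(p)$ for $d_g(p,q)\le h_0$, where $\theta$ is the volume density, extended by $1$ elsewhere. The choice $a\equiv1$ is also allowed.

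### 2.2 The estimators and the selector

Let $K:[0,\infty)\to[0,\infty)$ be nonincreasing. The *kernel weights* and the *nearest neighbor weights* are

$$\kappa_j=a(p,\mathbf x_j)K\Big(\frac{d_g(p,\mathbf x_j)}h\Big)\qquad\text{and}\qquad\kappa_j=a(p,\mathbf x_j)K\Big(\frac{d_g(p,\mathbf x_j)}{H}\Big),$$

where $H$ is the distance from $p$ to its $k$th nearest regressor and $0/0=0$. Given a score $\Psi$ and a scale $\sigma_S(p)$, put

$$\Phi_S(t)=\sum_j\kappa_j\Psi\Big(\frac{y_j-t}{\sigma_S(p)}\Big),\qquad r_S(p)=\inf\{t\in[-B,B]:\Phi_S(t)\le0\},$$

with $\inf\emptyset=B$. This is the local $M$-estimator truncated at $\pm B$. If all weights vanish we set $r_S(p)=0$.

The scale is either nonrandom or the local MAD, that is, the median absolute deviation of the weighted empirical law $F_S$ of the responses. Medians are taken to be the smallest ones. If the MAD is zero, $r_S(p)$ is the truncated median of $F_S$.

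Consider a nonrandom family of such estimators $r^\lambda_S$, indexed by a set $\Lambda_n$ with at most $n^A$ elements. For a loss $\rho$, the selector $\hat\lambda$ minimizes

$$RCV(\lambda)=\frac1n\sum_{i=1}^n\rho\big(y_i-r^\lambda_{S_{-i}}(\mathbf x_i)\big).$$

Henry and Rodriguez take for $\rho$ the square of Huber's score. For the target function $r$, define

$$G_p(t)=E\big[\rho(y-r(p)-t)-\rho(y-r(p))\mid\mathbf x=p\big],\qquad R(f)=\int G_p\big(f(p)-r(p)\big)\,d\mu(p).$$

Put $\bar R(\lambda)=E\,R(r^\lambda_S)$ and

$$\widehat R(\lambda)=RCV(\lambda)-\frac1n\sum_i\rho(y_i-r(\mathbf x_i)).$$

The functions $\widehat R$ and $RCV$ have the same minimizers.

## 3 Oracle inequality

The first two assumptions concern the geometry and the loss.

**H1.** Either $M_0$ is compact or $M$ has nonnegative sectional curvature.

**H2.** The loss $\rho$ is $A$-Lipschitz, and $r$ is measurable with $|r|\le B-1$. For $p\in M_0$, on $[-2B,2B]$, the function $G_p$ has an $A$-Lipschitz derivative and $G_p(t)\ge t^2/A$.

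Each candidate must satisfy one of the next two assumptions.

**H3** (general design, nonrandom scale).

- i) $\Psi$ is nondecreasing, $A$-Lipschitz and bounded by $A$ in absolute value. The scale $\sigma_S(p)=\sigma_0(p)\in[1/A,A]$ is nonrandom.
- ii) For $p,q\in M_0$ and $|t|\le B$, conditionally on $\mathbf x=q$, the variable $\Psi((y-t)/\sigma_0(p))$ has variance at least $1/A$, and its mean has slope at most $-1/A$ in $t$.
- iii) Either the weights are kernel weights, with any $K$ and $h$, or they are nearest neighbor weights with $K=I_{[0,1]}$ and $1\le k<n/2$. In the second case, $d_g(p,\mathbf x)$ has no atoms, for every $p\in M_0$.

**H4** (regular design, local MAD).

- i) $M=M_0$ is compact and $\mu$ has a density with values in $[1/A,A]$.
- ii) $y=r(\mathbf x)+\sigma(\mathbf x)\varepsilon$ with $1/A\le\sigma\le A$. The error is independent of $\mathbf x$ and has a fixed positive density with finite Fisher information.
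- iii) $\Psi$ is a fixed odd, nondecreasing, bounded Lipschitz function, $u\Psi'(u)$ is bounded, and $\Psi'$ is bounded away from zero near the origin. The scale is the local MAD.
- iv) $K$ is a fixed Lipschitz kernel, positive on $[0,1)$ and zero elsewhere. Either $h\le h_0$, or $2\le k\le c_0n$ for a small constant $c_0=c_0(M,A)$. For kernel weights we write $k=nh^d$.

**Remark 3.1.** Suppose that H4 ii) holds, that $|r|\le B-1$, and that the error density is even and strictly decreasing on $[0,\infty)$. Centered normal–Cauchy mixtures are examples. Let $\varphi_p$ be the density of $\sigma(p)\varepsilon$. For $\rho(u)=\min(u^2,c^2)$ and $t>0$,

$$G_p'(t)=\int_0^c2u\,[\varphi_p(u-t)-\varphi_p(u+t)]\,du>0,\qquad G_p''(0)=4\int_0^c[\varphi_p(u)-\varphi_p(c)]\,du>0.$$

So H2 holds for large $A$, by compactness. It also holds for Huber's loss and for $\rho(u)=|u|$. Huber's score satisfies H4 iii), as does every score allowed by assumption H1 of Henry and Rodriguez.

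If instead $|y|\le B-1$ and $\operatorname{Var}(y|\mathbf x)$ is bounded below, take $\sigma_0=1$, and take $\Psi(u)=u$ and $\rho(u)=u^2$ on $[-4B,4B]$. Then H2 and H3 cover the classical local averages with least squares cross-validation, and $R$ is the integrated squared error.

The first theorem does not use these assumptions.

**Theorem 3.1.** *Let $Z=(Z_1,\dots,Z_n)$, $n\ge4$, have independent coordinates, and let $Z'$ be an independent copy. Let $\Delta_jF$ denote $F$ minus its value when $Z_j$ is replaced by $Z'_j$. For measurable functions $\ell_1,\dots,\ell_n$ of $Z$ with $|\ell_i|\le1$, put*

$$T=\sum_i\big(\ell_i-E[\ell_i\mid Z_j,\,j\ne i]\big),\qquad V=\sum_i(\Delta_i\ell_i)^2+\sum_{i\ne j}(\Delta_j\Delta_i\ell_i)^2.$$

*There is an absolute constant $C$ such that, for all $b,u\ge1$,*

$$P(|T|>Cub\log n)\le Cn^4\big\{e^{-u}+P(V>b^2)\big\}.$$

Call $\tilde S\in(M_0\times\mathbb R)^n$ an *$N$-contamination* of $S$ if it differs from $S$ in at most $N$ positions. It may depend on $S$ in any way.

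**Theorem 3.2.** *Assume H1 and H2, and that each candidate satisfies H3 or H4. There is an absolute constant $c_*$ such that, for $n\ge n_0$, the following holds with probability at least $1-n^{-2}$. For every $N\ge0$ and every $N$-contamination $\tilde S$, with $\widehat R$ and $\hat\lambda$ computed from $\tilde S$:*

*a) For all $\lambda\in\Lambda_n$,*

$$|\widehat R(\lambda)-\bar R(\lambda)|+|R(r^\lambda_{\tilde S})-\bar R(\lambda)|\le(\log n)^{c_*}\Big(\sqrt{\frac{\bar R(\lambda)}n}+\frac{1+N}n\Big).$$

*b) For all $0<\delta\le1$,*

$$R(r^{\hat\lambda}_{\tilde S})\le(1+\delta)\min_{\lambda\in\Lambda_n}R(r^\lambda_S)+\frac{(\log n)^{c_*}}n\Big(\frac1\delta+N\Big).$$

*The threshold $n_0$ depends only on $M,M_0,A,B$ and, under H4, on $K$, $\Psi$ and the error density.*

**Remark 3.2.** No procedure can avoid the term $N/n$. Let $\mu$ have two atoms, the lighter of mass $N/(2n)$, with $1\le N\le n$. Take standard normal errors, Huber's score and loss, and $B=2$. Let $r$ be either zero or the indicator of the lighter atom. In both models, a bandwidth that separates the atoms has $\bar R=O(1/n)$.

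With probability at least $1/2$, at most $N$ observations fall on the lighter atom. Subtracting one from their responses turns a sample from the second model into a sample from the first. Hence, in one of the two models, any estimator has risk of order at least $N/n$ with probability at least $1/4$.

## 4 Asymptotic optimality

In this section $N=0$ and the law of $(\mathbf x,y)$ is fixed. We use two further assumptions.

**A1.** Each candidate has nearest neighbor weights or satisfies H4, and $1\le k\le n/(\log n)^{3c_*}$.

**A2.** All candidates satisfy H4, and the largest $k$ in $\Lambda_n$ tends to infinity. The functions $r$ and $\sigma$ are continuous and $\varepsilon$ is symmetric. Moreover, $G_p(t)/t^2\to w(p)$ uniformly in $p$ as $t\to0$.

**Theorem 4.1.** *Assume the conditions of Theorem 3.2 and A1.*

*a) We have*

$$\frac{R(r_S^{\hat\lambda})}{\min_\lambda R(r_S^\lambda)}\xrightarrow{a.s.}1.$$

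*b) If A2 also holds and $ISE(\lambda)=\int(r_S^\lambda-r)^2w\,d\mu$, then*

$$\frac{ISE(\hat\lambda)}{\min_\lambda ISE(\lambda)}\xrightarrow{a.s.}1.$$

The uniform limit in A2 exists for the three robust losses of Remark 3.1. For homoscedastic errors $w$ is constant. Robust cross-validation is then asymptotically optimal for the integrated squared error under $\mu$, even when the errors have no mean.

## 5 Concluding Remarks

Under our assumptions, robust cross-validation loses a vanishing fraction of the best risk whenever that risk exceeds $(1+N)/n$ by a sufficiently large power of $\log n$. Under H3 the candidates may differ in kernel, score and scale, so these can be selected together with the smoothing parameter.

We have not optimized the power of the logarithm. Redescending scores such as the bisquare are not covered. The local MAD and nonuniform nearest neighbor kernels are covered only under H4. We do not derive the pointwise limit law of the selected estimator.

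## Appendix

Below, $c,C$ denote positive constants that may change from line to line. They are absolute in the first proof, and afterwards depend on the same quantities as $n_0$.

**Proof of Theorem 3.1.** We may assume $u\le n$, since $|T|\le2n$.

*Reduction to the cube.* Let $s$ be uniform on $\{-1,1\}^n$ and independent of $(Z,Z')$. Exchange $Z_i$ and $Z_i'$ whenever $s_i=-1$, which preserves their joint law. Conditionally on $(Z,Z')$, the $\ell_i$ become functions of $s$. Write $D_jF=(F|_{s_j=1}-F|_{s_j=-1})/2$ and

$$f_i=D_i\ell_i,\qquad U=\sum_is_if_i,\qquad W=\sum_if_i^2+\sum_{i\ne j}(D_jf_i)^2.$$

Then $f_i$ does not depend on $s_i$, $|f_i|\le1$ and $W\le n^2$. Unconditionally, $P(W>b^2)\le P(V>b^2)$. The variable $2U$ has the law of $\sum_i\Delta_i\ell_i$, whose conditional mean given $Z$ is $T$. By the inequalities of Jensen and Markov, it suffices to prove on the cube that

$$E(|U|-Cub\log n)_+\le Cn^4\{e^{-u}+P(W>b^2)\}.\tag{1}$$

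*Decomposition.* For a set of indices $J$, let $E_J$ average over the signs in $J$. Let $\mathsf P_k$ be the mean of $E_J$ over all sets of size $k$. Take a uniform random permutation $\pi$ and put $J_k=\{\pi(1),\dots,\pi(k)\}$. For powers of two $l\le n/2$, define

$$U_l=\frac nl\,E_\pi\sum_{i\in J_l}s_iE_{J_l}f_i.$$

Then $U_1=U$. Given $J_{2l}$, the set $J_l$ is a uniformly chosen half of it. Hence, for $2l\le n/2$,

$$U_l-U_{2l}=\frac nl\,E_\pi\sum_{i\in J_l}s_iF_i,\qquad F_i=E_{J_l}f_i-E_{J_{2l}}f_i=\sum_{k=l+1}^{2l}s_{\pi(k)}c_{ik},$$

where $c_{ik}=E_{J_k}D_{\pi(k)}f_i$.

Fix $\pi$. The coefficient $c_{ik}$ depends only on $s_{\pi(k+1)},\dots,s_{\pi(n)}$. Summed in decreasing order of $k$, $F_i$ is therefore a martingale transform of independent signs, with quadratic variation $v_i=\sum_kc_{ik}^2\le n$. The exponential supermartingale gives

$$P(F_i^2>2ux,\ v_i\le x)\le2e^{-u}.$$

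Take a union bound over $i$ and over the values $x=2^jn^{-3}\le2n$, $j\ge0$. Outside an event of probability $Cn^2e^{-u}$, we get $F_i^2\le4u(v_i+n^{-3})$ for all $i\in J_l$.

The $F_i$ do not depend on the signs in $J_l$. By Hoeffding's inequality, outside an event of probability $Cn^2e^{-u}$,

$$\Big|\sum_{i\in J_l}s_iF_i\Big|\le3u\Big(\sum_{i\in J_l}v_i+n^{-2}\Big)^{1/2}.$$

The left side never exceeds $2l$. Averaging over $\pi$ yields

$$|U_l-U_{2l}|\le3u\Big(\frac{n^2}{l^2}E_\pi\sum_{i\in J_l}v_i+1\Big)^{1/2}+\zeta_l,\qquad\zeta_l\ge0,\quad E\zeta_l\le Cn^3e^{-u}.\tag{2}$$

*The average variation.* For $i\ne j$ and $l<k\le2l$, the event $\{i\in J_l,\ \pi(k)=j\}$ has probability $l/(n(n-1))$. On this event, $J=J_k\setminus\{i,j\}$ is a uniform set of size $k-2$ conditioned to avoid $i$ and $j$. An unconditioned set avoids them with probability at least $1/4$, because $k\le n/2$. Since $D_jf_i$ depends on neither $s_i$ nor $s_j$, we have $c_{ik}^2\le E_J(D_jf_i)^2$. Therefore

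$$\frac{n^2}{l^2}E_\pi\sum_{i\in J_l}v_i\le\frac6l\sum_{k=l+1}^{2l}\mathsf P_{k-2}W\le6b^2+6n^2\eta_l,$$

where $\eta_l=l^{-1}\sum_k\mathsf P_{k-2}I_{\{W>b^2\}}$ has mean $P(W>b^2)$. By (2),

$$|U_l-U_{2l}|\le Cub+Cn^3\eta_l+\zeta_l.$$

For the last value $l\in(n/4,n/2]$, Hoeffding's inequality alone gives $|U_l|\le4(2u\,\mathsf P_lW)^{1/2}+\zeta_l$ with $E\zeta_l\le2ne^{-u}$. This is bounded in the same way. Summing over the at most $\log_2n$ levels proves (1). □

The next lemma adapts the cone argument of Stone (1977).

**Lemma A.1.** *Assume H1. Let $\omega:M_0\times M_0\to[0,1]$ be measurable and satisfy*

$$\omega(p,q)\le C\omega(p,q')\quad\text{whenever }d_g(p,q')\le d_g(p,q).\tag{3}$$

*Let $\nu$ be a probability measure on $M_0$ such that $\int\omega(p,q)\,d\nu(q)\le\alpha\le1$ for $\nu$-almost all $p$. Then $\int\omega(p,q)\,d\nu(p)\le C\alpha\log(e/\alpha)$ for every $q\in M_0$.*

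**Proof.** Fix $q$. Let $v,v'$ be the unit directions of minimizing geodesics from $q$ to points $p,p'\in M_0$, with $t=d_g(q,p')\le d_g(q,p)$. Then

$$d_g(\exp_qtv,\exp_qtv')\le C_1t|v-v'|,$$

with $C_1$ independent of the points. This follows from compactness in the first case of H1 and from Toponogov's theorem in the second. If $|v-v'|\le1/C_1$, the triangle inequality gives

$$d_g(p,p')\le(d_g(p,q)-t)+t=d_g(p,q).$$

Cover the unit sphere of $T_qM$ by a bounded number of closed caps of diameter at most $1/C_1$. For each cap, let $\Gamma$ consist of $q$ and the points of $M_0$ reached by a minimizing geodesic with direction in that cap. For $p\in\Gamma$ we have shown that

$$\Gamma\cap\bar B(q,d_g(p,q))\subset\bar B(p,d_g(p,q)).$$

Put $U(p)=\nu(\bar B(p,d_g(p,q)))$. The set $\{p\in\Gamma:U(p)\le t\}$ lies in an increasing union of sets of measure at most $t$. Hence $\nu\{U\le t\}\le Ct$. By (3), $\omega(p,q)\le\min(1,C\alpha/U(p))$ for $\nu$-almost all $p$. The integral is therefore at most $\int_0^1\min(1,C\alpha/x)\,dx$. □

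From now on $m=(\log n)^4$, $n$ is large and $e_S=r_S-r$. For two samples, $S\triangle\tilde S$ lists the regressors of the observations that are removed or added in passing from one to the other.

**Lemma A.2.** *Let $|r|\le B-1$. For each candidate satisfying H3 or H4 there is a nonrandom $\omega:M_0\times M_0\to[1/n,1]$ that satisfies (3) and, for every $p\in M_0$, the following.*

*i) $n\int\omega(p,q)\,d\mu(q)\le Cm^2$.*

*ii) With probability at least $1-e^{-cm}$, an i.i.d. sample $S$ of size $n$ or $n-1$ is **stable at $p$**. This means that, for all samples $\tilde S$ in $M_0\times\mathbb R$ of size $n$ or $n-1$,*

$$|r_{\tilde S}(p)-r_S(p)|\le C\sum_{q\in S\triangle\tilde S}\omega(p,q).$$

*iii) $n\int\omega(p,q)^2\,d\mu(q)\le Cm^4\big(E\,e_S(p)^2+1/n\big)$.*

*For nearest neighbor weights, and under H4, we also have*

$$E\,e_S(p)^2\ge c\min(k,1/k).\tag{4}$$

**Proof.** In each case we construct a function $\omega_0$ and take $\omega=\max(\omega_0,1/n)$. Properties (3) and i) will be immediate from the construction.

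We use the following fact. Let $\Phi,\tilde\Phi$ be nonincreasing and differ by at most $\eta$. Suppose that $\Phi$ drops by at least $\gamma/n$ on each grid interval $[j/n,(j+1)/n]\subset[-B,B]$. Between their truncated roots the two functions have weakly opposite signs, so $\Phi$ varies there by at most $\eta$. Consequently,

$$\text{the truncated roots differ by at most }\eta/\gamma+3/n.\tag{5}$$

This includes the convention for $\tilde\Phi\equiv0$.

Under H3 we also have $|e_S(p)|\ge c|\Phi_S(r(p))|/\sum_j\kappa_j$. For an interior root this follows from the Lipschitz property. For a root at $\pm B$ it follows from $|e_S(p)|\ge1$. By H3 ii),

$$E\big[e_S(p)^2\mid\mathbf x_1,\dots,\mathbf x_n\big]\ge c\,\frac{\sum_j\kappa_j^2}{(\sum_j\kappa_j)^2}.\tag{6}$$

*Kernel weights under H3.* Write $\kappa(q)=a(p,q)K(d_g(p,q)/h)$. If $n\mu\{\kappa>0\}\le m$, take $\omega_0=I_{\{\kappa>0\}}$ and put $D=0$. Then ii) holds because $|r_S|\le B$. Otherwise take $\omega_0=\min(1,\kappa/D)$, where $D>0$ is determined by $n\int\omega_0\,d\mu=m$.

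In the second case, the drop of $\Phi_S$ over a grid interval is at least $D\sum_j\omega_0(p,\mathbf x_j)\xi_j$. Here $\xi_j\in[0,C/n]$ is the drop of the $j$th score, and its conditional mean is at least $c/n$. By Chernoff's bound, with probability at least $1-e^{-cm}$, all these drops are at least $cDm/n$. Moreover $|\Phi_{\tilde S}-\Phi_S|\le A\sum_{q\in S\triangle\tilde S}\kappa(q)$. Together with (5) and $|r_S|\le B$, this gives ii).

For iii), write $\omega_j=\omega_0(p,\mathbf x_j)$. If $\max_j\kappa_j\le D$, the ratio in (6) equals $\sum\omega_j^2/(\sum\omega_j)^2$. Otherwise $\sum\kappa_j\le(\max\kappa_j)\sum\omega_j$, so the ratio is at least $(\sum\omega_j)^{-2}$. In both cases it is at least $\sum\omega_j^2/\max(1,\sum\omega_j)^3$. By independence and Jensen's inequality, its mean is at least

$$nE\Big[\omega_1^2\Big(1+\sum_{j\ge2}\omega_j\Big)^{-3}\Big]\ge(1+m)^{-3}\,nE\omega_1^2.$$

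This proves iii).

*The remaining cases: change of the weights.* For kernel weights put $\mathcal B=\bar B(p,h)$. For nearest neighbor weights put

$$\mathcal B=\{q:\mu(\bar B(p,d_g(p,q)))\le4(k+m)/n\}.$$

Take $\omega_0=\min(1,m^2/k)I_{\mathcal B}$. The statements below about $S$ hold with probability at least $1-e^{-cm}$, by Chernoff's bound and union bounds.

For nearest neighbor weights, $\mathcal B$ contains at least $2k$ regressors of $S$. Let $N_p$ be the number of entries of $S\triangle\tilde S$ in $\mathcal B$. If $N_p=0$, the estimate does not change. If $N_p\ge\max(1,k/m^2)$, ii) follows from $|r_S|\le B$. So assume $1\le N_p<k/m^2$. It suffices to show that the estimate changes by at most $CN_pm/k$.

Since $k>m^2$, there is a nonrandom ball $\mathcal B'$ about $p$, of mass at least $ck/n$, in which all observations have weight at least $c$. Also $ck\le\sum_j\kappa_j\le Ck$. We claim that the absolute changes of the weights sum to at most $CN_pm$. This is clear for kernel weights.

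For nearest neighbor weights, let $d_{(1)}<d_{(2)}<\cdots$ be the distances from $p$ in $S$. The new radius $\tilde H$ lies in $[d_{(k-N_p)},d_{(k+N_p)}]$. This proves the claim for the uniform kernel.

Under H4, the masses $\mu(\bar B(p,d_{(j)}))$ are uniform order statistics. Their spacings are at most $m/n$, and the $k$th is at least $k/(2n)$. For small $c_0$, all radii involved are below $h_0$. In that range, an annulus with radii $t<t'$ has mass comparable to $t'^d-t^d$. Thus $|\tilde H/H-1|\le CN_pm/k$. At most $2k$ observations of $S$ are affected and $K$ is Lipschitz, so the claim follows.

*Change of the estimate.* Under H3, the observations in $\mathcal B'$ make $\Phi_S$ drop by at least $ck/n$ on each grid interval. Then (5) proves ii).

Under H4, the laws $F_S$ and $F_{\tilde S}$ are within $\eta=CN_pm/k\le C/m$ in total variation. For a large constant $B_1\ge B$ we have $F_S([-B_1,B_1])\ge0.9$. The error density is bounded, continuous and positive. Counting observations in $\mathcal B'$ and in $\mathcal B$ therefore gives

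$$c|I|-Cm/k\le F_S(I)\le C|I|+Cm/k\quad\text{for all intervals }I\subset[-4B_1,4B_1].\tag{7}$$

It suffices to check this for endpoints on the grid.

Both medians lie in $[-B_1,B_1]$, and the open interval between them has $F_S$-mass at most $\eta$. By (7) they differ by at most $C\eta$. The same argument, applied to intervals centered at the medians, shows that the MADs differ by at most $C\eta$. Both MADs lie in $[c,2B_1]$, by the upper bound in (7).

Since $\Psi$ and $u\Psi'(u)$ are bounded, the two estimating functions, divided by their total weights, differ by at most $C\eta$. By (7) and H4 iii), the one for $S$ has slope at most $-c$ on $[-B,B]$. Now (5) proves ii).

*Lower bound on the error.* In the remaining cases $n\int\omega_0^2\,d\mu\le Cm^4\min(k,1/k)$, so iii) follows from (4). Under H3, (4) follows from (6).

Under H4, condition on the regressors and suppose that $N_+\ge1$ weights are positive. The untruncated estimate $T$ is shift equivariant. Since the Fisher information is finite, shifting these $N_+$ responses by $t=c/\sqrt{N_+}$ changes their joint law by at most $1/4$ in total variation. So the disjoint events $\{|T-r(p)|<t/2\}$ and $\{|T+t-r(p)|<t/2\}$ have probabilities within $1/4$ of each other.

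It follows that $|e_S(p)|\ge t/2$ with conditional probability at least $3/8$. By the Cauchy–Schwarz inequality,

$$E\,e_S(p)^2\ge c\,P(N_+\ge1)^2/EN_+\ge c\min(k,1/k).\qquad\square$$

**Proof of Theorem 3.2.** Fix a candidate and write

$$R(S)=R(r_S),\qquad b=(n\bar R+1)^{1/2},\qquad\tau=(\log n)^2.$$

The letter $L$ denotes an absolute power of $\log n$, which may increase from line to line. An event is called *typical* if its complement has probability at most $e^{-cm}$. Polynomially many typical events have a typical intersection. By H2, $G_p(t)$ is comparable to $t^2$ and $|G_p'(t)|\le A|t|$.

Let $S'$ be an independent copy of $S$, and put $\delta_j(p)=\omega(p,\mathbf x_j)+\omega(p,\mathbf x_j')$.

*Step 1: sums of influences.* Lemmas A.1 and A.2 give

$$\sup_{q\in M_0}\int\omega(p,q)\,d\mu(p)\le L/n,\qquad n\iint\omega^2\,d\mu\,d\mu\le Lb^2/n.\tag{8}$$

By Bernstein's inequality, for each fixed $p$, the events

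$$\sum_j\delta_j(p)\le L,\qquad\sum_j\int\delta_j^2\,d\mu\le Lb^2/n\tag{9}$$

are typical. Let $\mathcal G$ be the set of $p$ at which $S$ is stable and the first bound in (9) holds. By Fubini's theorem and Markov's inequality, $\mu(\mathcal G^c)\le n^{-2}$ is typical.

We claim that the following event is also typical:

$$\Xi:=\sum_{i\ne j}\big(\delta_j(\mathbf x_i)^2+\delta_j(\mathbf x_i')^2\big)+\sum_i\big(\omega(\mathbf x_i,\mathbf x_i')^2+\omega(\mathbf x_i',\mathbf x_i)^2\big)\le Lb^2.\tag{10}$$

The second sum has independent bounded terms and mean at most $L$, so Bernstein's inequality applies.

For the first sum, note that two distinct indices differ in some binary digit. The pairs $i\ne j$ are thus covered by $O(\log n)$ products $I\times J$ of disjoint sets. Given the observations indexed by $J$, the variables $\sum_{j\in J}\delta_j(\mathbf x_i)^2$, $i\in I$, are independent. By (9), typically their conditional mean is at most $Lb^2/n$ and each is at most $L$. Bernstein's inequality, applied after truncation at $L$, bounds their sum by $Lb^2$. The same holds with $\mathbf x_i'$, which proves (10).

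*Step 2: concentration of the risk.* On a typical event,

$$|\Delta_jR(S)|\le C\int_{\mathcal G}(|e_S|+\delta_j)\delta_j\,d\mu+Cn^{-2}.$$

By the Cauchy–Schwarz inequality, (8) and (9),

$$\sum_j(\Delta_jR(S))^2\le\frac Ln\sum_j\int_{\mathcal G}(e_S^2+\delta_j^2)\delta_j\,d\mu+Cn^{-3}\le\frac Ln\Big(R(S)+\frac{b^2}n\Big).$$

The left side is always at most $Cn$.

For a function $F$ of independent variables and $\tau\ge2$, Theorem 2 of Boucheron *et al.* (2005) gives

$$\|F-EF\|_\tau^2\le C\tau\Big\|\sum_j(\Delta_jF)^2\Big\|_{\tau/2}.$$

The exceptional event contributes at most $Cne^{-cm/\tau}\le n^{-2}$ to the last norm. Hence $x=\|R(S)-\bar R\|_\tau$ satisfies $x^2\le(L/n)(x+b^2/n)$, and so $x\le Lb/n$. By Markov's inequality,

$$P\big(|R(S)-\bar R|>Lb/n\big)\le e^{-\tau}.\tag{11}$$

*Step 3: the deleted errors.* Fix $i$. Condition on $p=\mathbf x_i$ and on the unordered pairs $\{Z_j,Z_j'\}$, $j\ne i$. Then $S_{-i}$ is a uniform vertex of a discrete cube and $S'_{-i}$ is the opposite vertex.

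On the vertices that are stable at $p$, the estimate is 1-Lipschitz for the Hamming distance with weights $C\delta_j(p)$. Extend it to a 1-Lipschitz function on the whole cube, and apply the bounded differences inequality at both vertices. Since both are typically stable, we typically have

$$\big(r_{S_{-i}}(\mathbf x_i)-r_{S'_{-i}}(\mathbf x_i)\big)^2\le Cm\sum_{j\ne i}\delta_j(\mathbf x_i)^2\quad\text{for all }i.$$

Typically $S'$ is also stable at every $\mathbf x_i$, and $S$ at every $\mathbf x_i'$. It follows that

$$\sum_i\big(e_{S_{-i}}(\mathbf x_i)^2+e_{S_{-i}}(\mathbf x_i')^2\big)\le C\sum_i\big(e_{S'}(\mathbf x_i)^2+e_S(\mathbf x_i')^2\big)+Cm\,\Xi.\tag{12}$$

Given $S'$, the terms $e_{S'}(\mathbf x_i)^2$ are independent and bounded, with mean at most $A\,R(S')$. The same holds with the two samples exchanged. By Bernstein's inequality, (10) and (11), the right side of (12) is at most $Lb^2$ outside an event of probability $Ce^{-\tau}$.

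*Step 4: the criterion.* Let

$$\ell_i=\rho(y_i-r_{S_{-i}}(\mathbf x_i))-\rho(y_i-r(\mathbf x_i)).$$

Then $|\ell_i|\le A|e_{S_{-i}}(\mathbf x_i)|\le2AB$ and $E[\ell_i\mid S_{-i}]=R(S_{-i})$. Typically each $S_{-i}$ is stable at $\mathbf x_i$ and at $\mathbf x_i'$, and then

$$|\Delta_j\Delta_i\ell_i|\le C\big(\delta_j(\mathbf x_i)+\delta_j(\mathbf x_i')\big).$$

By (10) and Step 3, $P(V>Lb^2)\le Ce^{-\tau}$. Apply Theorem 3.1 to $\ell_i/(2AB)$ with $u=\tau$. Outside an event of probability $Cn^4e^{-\tau}$,

$$\Big|\sum_i\big(\ell_i-R(S_{-i})\big)\Big|\le Lb.$$

Moreover, typically

$$\sum_i|R(S_{-i})-R(S)|\le C\int_{\mathcal G}\sum_i\omega(p,\mathbf x_i)\,d\mu(p)+C/n\le L.$$

With (11), this proves a) for $N=0$ and the fixed candidate.

*Step 5: contamination.* Typically $\sum_j\omega(\mathbf x_i,\mathbf x_j)\le L$ for all $i$. Lemma A.1, applied to the empirical measure of the regressors, then gives

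$$\sup_{q\in M_0}\sum_i\omega(\mathbf x_i,q)\le L.\tag{13}$$

For an $N$-contamination with $N\ge1$, the list $S\triangle\tilde S$ has at most $2N$ entries. Stability on $\mathcal G$ and (8) give $|R(\tilde S)-R(S)|\le LN/n$.

In $n\widehat R$, each replaced index changes its own term by at most $4AB$. By stability of $S_{-i}$ at $\mathbf x_i$, any other term changes by at most $C\sum_{q\in S\triangle\tilde S}\omega(\mathbf x_i,q)$. By (13) the total change is at most $LN$. None of the events used depends on $\tilde S$. A union bound over the candidates proves a), since $Cn^{A+4}e^{-\tau}\le n^{-2}$ for large $n$.

*Step 6: selection.* Put $\delta'=\delta/10$. By a), each of $\widehat R(\lambda)$, $R(r^\lambda_{\tilde S})$ and $R(r^\lambda_S)$ lies within $\delta'\bar R(\lambda)+\epsilon$ of $\bar R(\lambda)$, where $\epsilon=L(\delta^{-1}+N)/n$. Since $\widehat R(\hat\lambda)\le\widehat R(\lambda)$ for every $\lambda$,

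$$R(r^{\hat\lambda}_{\tilde S})\le\Big(\frac{1+\delta'}{1-\delta'}\Big)^2R(r^\lambda_S)+C\epsilon.$$

The first factor is at most $1+\delta$, which proves b). □

**Proof of Theorem 4.1.** a) By (4) and A1, $n\bar R(\lambda)\ge c(\log n)^{3c_*}$ for every candidate. Theorem 3.2 a) and the Borel–Cantelli lemma show that, almost surely, $\widehat R(\lambda)/\bar R(\lambda)$ and $R(r_S^\lambda)/\bar R(\lambda)$ tend to one uniformly in $\lambda$. This proves a), and also $\bar R(\hat\lambda)/\min_\lambda\bar R(\lambda)\to1$.

b) Put $\bar Q(\lambda)=E\,ISE(\lambda)$, which is comparable to $\bar R(\lambda)$. Step 2 applies with $w(p)t^2$ in place of $G_p(t)$. Hence $ISE(\lambda)/\bar Q(\lambda)\to1$ uniformly in $\lambda$, almost surely.

We next show that, for each $\eta>0$, all large $n$ and all candidates,

$$\sup_pP(|e_S(p)|>\eta)\le C_\eta e^{-c_\eta k}.\tag{14}$$

Outside an event of probability $Ce^{-ck}$, the normalized weights are at most $C/k$ and vanish beyond distance $C(k/n)^{1/d}$ from $p$. This distance tends to zero by A1, and $r$ and $\sigma$ are uniformly continuous. Apply Hoeffding's inequality at finitely many quantiles. For any fixed $\eta'>0$, the Kolmogorov distance from $F_S$ to the law of $r(p)+\sigma(p)\varepsilon$ then exceeds $\eta'$ with probability at most $C_{\eta'}e^{-c_{\eta'}k}$.

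The median, the MAD and the $M$-functional are continuous in this distance at the law of $\varepsilon$, because its density is positive and $\Psi$ is bounded, continuous and monotone. By symmetry the $M$-functional vanishes there. Location and scale equivariance now give (14).

By A2 there is a function $\epsilon(\eta)$, tending to zero with $\eta$, such that

$$|\bar R(\lambda)-\bar Q(\lambda)|\le\epsilon(\eta)\bar Q(\lambda)+C_\eta e^{-c_\eta k}.$$

Since $\bar Q(\lambda)\ge c/k$, it follows that $\bar R(\lambda)/\bar Q(\lambda)\to1$ uniformly over candidates with $k\ge k_n$, for any $k_n\to\infty$.

Finally, (14) applied to the largest $k$ shows that $\min_\lambda\bar R(\lambda)\to0$. Almost surely, for large $n$, both $\hat\lambda$ and the minimizer of $ISE$ satisfy $\bar R\le C\min_\lambda\bar R(\lambda)$. By (4), both have $k\ge k_n:=c/\min_\lambda\bar R(\lambda)\to\infty$. On this set of candidates, $ISE$, $\bar Q$ and $\bar R$ are uniformly asymptotically equivalent, and b) follows. □
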